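# Sampling the Limit Curvature of Uniform-Neighborhood Ricci Flow on Dense Graphs: A Sharp Threshold and a Tower Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Ricci flow separates the clusters of a graph by repeatedly rescaling its edges according to their Ollivier curvature. Ricci-Filtration (Qin & Huang, 2026) runs twenty iterations on twenty retrieved chunks, and its authors report that a whole corpus is too expensive. We ask what a bounded sample or a bounded number of iterations reveals about the long-time flow on a large graph. We work with uniform neighborhood measures ($p=0$), any laziness $\alpha<1$, and arbitrary $n$-vertex graphs of minimum degree at least $\delta n$.

Suppose that every pair of vertices carries a length. The limit curvature, capped at any positive level below $(1-\alpha)\delta$, is then continuous in the cut distance. It can be estimated within $\varepsilon$ from a random sample whose size is independent of $n$. This fails for every cap above $(1-\alpha)\delta$. Our sample size is a tower of twos of height $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, and for $\delta=0.3$ and cap $0.2(1-\alpha)$ every algorithm needs a tower of this order of height. For step size below one, the minimum curvature also comes within $\varepsilon$ of its limit after $\mathrm{poly}(1/(\delta\varepsilon))$ iterations, uniformly in large $n$.

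If only the edges carry lengths, the two tower bounds persist on graphs without large sparse pairs of sets. The iteration bound then gains a factor polynomial in $\log n$ and in the length of the longest induced path.

## 1 Introduction

Ricci-Filtration (Qin & Huang, 2026) is a filtering step for retrieval-augmented generation. It thresholds the cosine dissimilarities of the retrieved chunks, joins the query to every chunk, and runs the discrete Ricci flow of Ni et al. (2019). Chunks whose query edge ends up longer than average are discarded. The threshold is a median, so the graph has a quadratic number of edges, and each iteration solves one transport problem per edge. The authors name running time as their main limitation and leave the flow on a whole corpus to future work.

There are two natural remedies: run the flow on a sample, or stop it early. It is not clear that either is valid. Optimal transport can use a sparse matching that no small sample contains, and the effect is compounded at every iteration. The flow may also produce lengths at arbitrarily many scales, and a very small scale could take over after a long delay.

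Existing theory does not settle these questions. Bai et al. (2020) prove that a continuous-time flow is well posed, and Li & Münch (2024) prove convergence with surgery on each fixed graph. Van der Hoorn et al. (2020) and García Trillos & Weber (2023) obtain limits of the curvature on random geometric graphs. Kotharkar (2026) follows a curvature reweighting on the stochastic block model for a fixed number of steps, with transport costs held fixed. General iteration bounds for monotone maps depend on quantities such as the smallest transition probability (Akian et al., 2023), which degenerate as the graph grows.

Our contributions concern $p=0$ and graphs of minimum degree at least $\delta n$. They assume no symmetry, random model or bound on the embedding dimension. In the *completed* flow every pair carries a length, and in the *standard* flow only the edges do.

1. Below the threshold $(1-\alpha)\delta$, the limit curvature of the completed flow can be estimated from a sample of bounded size. The same holds for the standard flow on hole-free graphs (Theorem 3.1). For the completed flow the threshold is sharp (Proposition 3.3).
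2. The sample size is a tower of height $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. For explicit values of $\delta$ and of the cap, this height is optimal among all adaptive algorithms (Theorem 3.2).
3. For step size below one, the minimum curvature of the completed flow on a large graph comes close to its limit in a number of iterations independent of $n$. For the standard flow the number is polylogarithmic when induced paths have logarithmic length (Theorem 3.4).
4. Near a block model that lies below the threshold and has a unique Einstein metric, the Einstein metrics of the completed flow are stable as well (Corollary 3.5).

Section 2 fixes notation, Section 3 states the results, and Section 4 discusses their limitations. The proofs are in the appendices.

## 2 Preliminary

### 2.1 Discrete Ricci Flow

Let $V$ have $n\ge2$ vertices and uniform probability measure $\pi$. A weighted graph is a symmetric matrix $A:V\times V\to[0,1]$. It is **$\delta$-dense** if every row sum is at least $\delta n$. Fix $\alpha\in[0,1)$ and set
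$$P_x(z)=\frac{A(x,z)}{\sum_uA(x,u)}\le\frac{\pi(z)}\delta,\qquad m_x=\alpha\mathbf 1_x+(1-\alpha)P_x .$$
For a simple graph, $m_x$ is the measure $m_x^{\alpha,p}$ of Ni et al. with $p=0$.

A **carrier** is a connected simple graph $H$ on $V$ containing every pair $x\ne y$ with $A(x,y)>0$. Lengths $w\ge0$ on its edges define a path pseudometric $d_w$. Write $W_d$ for the Wasserstein distance with cost $d$, and put
$$Tw(xy)=W_{d_w}(m_x,m_y),\qquad xy\in E(H).$$
The map $T$ is continuous, monotone and positively homogeneous. The flow with step size $h\in(0,1]$ is
$$w_0=1,\qquad w_{t+1}=(1-h)w_t+h\,Tw_t. \tag{1}$$
Each $w_t$ is the restriction of a pseudometric, so $w_t=d_{w_t}$ on edges. The curvature of Ollivier (2009) is therefore $\kappa^{(t)}=1-Tw_t/w_t$, and (1) is the update $w\leftarrow(1-h\kappa)w$. Since $p=0$, normalizing the mean length to one only rescales $w_t$.

The **standard flow** on a connected simple graph $G$ has $H=G$. This is the flow in Algorithm 1 of Qin & Huang, with $p=0$. The **completed flow** has the complete carrier and the same measures $m_x$.

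Define
$$\lambda(A,H)=\inf\{\mu:\ Tw\le\mu w\text{ for some }w>0\},\qquad \kappa_*(A,H)=1-\lambda(A,H).$$
We omit $H$ when it is complete. We call $\kappa_*$ the **limit curvature**, a name justified by Lemma 2.1(e) and Theorem 3.4. An **Einstein metric** is a nonzero $w\ge0$ with $Tw=\lambda w$. A **blow-up** of $A$ replaces every vertex by the same number of copies.

**Lemma 2.1.** *Write $\lambda=\lambda(A,H)$.*

*(a) If $Tw\le\mu w$, then $W_{d_w}(m_x,m_y)\le\mu d_w(x,y)$ for all $x,y$. Also $\lambda(A)\le\lambda\le3$ and $\lambda(A)\le1$.*

*(b) If $w\ne0$ and $Tw\ge\mu w$, then $\mu\le\lambda$. An Einstein metric exists.*

*(c) If $\nu$ is the second largest eigenvalue of $P$, then $\lambda\ge\alpha+(1-\alpha)\nu\ge\alpha-\frac1{n-1}$.*

*(d) A blow-up $A'$ of $A$ satisfies $\lambda(A)\le\lambda(A')\le\max\{\lambda(A),\alpha\}$.*

*(e) We have $(\max w_t)^{1/t}\to1-h\kappa_*$. If the normalized flow converges, its limit is an Einstein metric.*

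These facts are elementary nonlinear Perron–Frobenius theory (Lemmens & Nussbaum, 2012). For constant-curvature metrics of Markov chains, see also Völlering (2017). Appendix A gives the short proofs.

### 2.2 Dense Graphs and Sampling

The cut norm is $\|A-A'\|_\square=n^{-2}\max_{S,S'}|\sum_{S\times S'}(A-A')|$. The cut distance $\delta_\square(A,A')$ is the infimum of this norm over blow-ups of $A$ and $A'$ to a common vertex set.

Let $\mathbb G(k,A)$ be the simple graph obtained by drawing $k$ independent uniform vertices $x_i$ and joining $i$ to $j$ independently with probability $A(x_i,x_j)$. We use the sampling lemma (Borgs et al., 2008; Lovász, 2012, Lemma 10.16). It states that, with probability at least $1-\exp(-k/(2\log k))$,
$$\delta_\square(\mathbb G(k,A),A)\le22/\sqrt{\log k}. \tag{2}$$

Two vertices are **joined** if they are equal or adjacent in $H$. A carrier is **$(\xi,\sigma)$-hole-free** if $S\times S'$ contains at least $\sigma|S||S'|$ joined pairs whenever $|S|,|S'|\ge\xi n$. The complete carrier is $(\xi,1)$-hole-free for every $\xi$.

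Finally, let $\mathrm{tow}(x)=1$ for $0\le x<1$ and $\mathrm{tow}(x+1)=2^{\mathrm{tow}(x)}$. For $\varepsilon<1/100$ put
$$\mathrm{ht}(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

## 3 Sample Size and Iteration Budget

Given a cap $\kappa_0>0$, write $\hat\kappa=\min\{\kappa_*,\kappa_0\}$.

**Theorem 3.1 (A bounded sample suffices).** *Let $0<\kappa_0<(1-\alpha)\delta$. There is $C=C(\alpha,\delta,\kappa_0)$ such that the following hold for $0<\varepsilon<1/100$, for $k=\mathrm{tow}(C\,\mathrm{ht}(\varepsilon))$, and for every $\delta$-dense $A$.*

*(a) If $A'$ is $\delta$-dense and $\delta_\square(A,A')\le1/k$, then $|\hat\kappa(A)-\hat\kappa(A')|\le\varepsilon$.*

*(b) With probability at least $1-\varepsilon$, we have $|\hat\kappa(\mathbb G(k,A))-\hat\kappa(A)|\le\varepsilon$.*

*(c) For each $\sigma\in(0,1]$ there is $\xi=\xi(\alpha,\delta,\kappa_0,\sigma,\varepsilon)>0$ such that every $(\xi,\sigma)$-hole-free carrier $H$ satisfies $|\hat\kappa(A,H)-\hat\kappa(A)|\le\varepsilon$.*

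By (b) and (c), the completed flow on a sample also estimates the capped limit curvature of the standard flow on a hole-free graph. By Lemma 2.1(c), a graph lies below the threshold as soon as the second eigenvalue of its random walk exceeds $1-\delta$.

**Theorem 3.2 (The tower is necessary).** *Let $\alpha\in[0,1)$, $\delta=0.3$ and $\kappa_0=0.2(1-\alpha)$. There is $c=c(\alpha)>0$ such that, for all sufficiently small $\varepsilon$, every adaptive algorithm that estimates $\hat\kappa$ within $\varepsilon$ with probability at least $2/3$ needs $\mathrm{tow}(c\,\mathrm{ht}(\varepsilon))$ adjacency queries in the worst case.*

*This holds for both the completed and the standard flow. For any $\xi>0$, it holds even on simple graphs that are $\delta$-dense, are $(\xi,0.03)$-hole-free, and have a query vertex adjacent to all others.*

**Proposition 3.3 (The threshold is sharp).** *Let $\delta<1$ and $\kappa_0>(1-\alpha)\delta$. For some $\varepsilon>0$, no bounded number of adjacency queries estimates $\hat\kappa$ of the completed flow within $\varepsilon$, with probability at least $2/3$, on all $\delta$-dense simple graphs.*

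The iteration budget behaves much better than the sample size.

**Theorem 3.4 (Few iterations suffice).** *Let $0<h<1$. Then $\min_{xy}\kappa^{(t)}_{xy}$ increases to $\kappa_*$. There is $C=C(\alpha,h)$ such that, if $A$ is $\delta$-dense, $0<\varepsilon<1$ and $n\ge C/\varepsilon$, then*
$$\kappa_*-\varepsilon\le\min_{xy}\kappa^{(t)}_{xy}\le\kappa_*\qquad\text{for all }t\ge M .$$
*For the completed flow one may take $M=(2/(\delta\varepsilon))^C$. For a carrier whose induced paths have at most $L$ edges one may take $M=(2L\log n/(\delta\varepsilon))^C$.*

**Corollary 3.5 (Stability of the lengths).** *Consider completed flows. Let $A_\circ$ be a fixed $\delta$-dense weighted graph with $\kappa_*(A_\circ)<(1-\alpha)\delta$ and with a unique Einstein metric $D_\circ$ up to scale. Let $A_n$ be $\delta$-dense, have $n\to\infty$ vertices, and lie within $o(1)$ in cut norm of a blow-up of $A_\circ$. Let $D_n$ be any Einstein metric of $A_n$. Scale all metrics to have mean one over ordered pairs, and lift $D_\circ$ to the blow-up. Then there are sets $Y_n$ of $(1-o(1))n$ vertices such that $D_n-D_\circ\to0$ uniformly on $Y_n\times Y_n$.*

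Two structural facts drive the upper bounds.

- Nearly optimal lengths can be chosen with a ratio of longest to shortest that is independent of $n$, if the carrier is complete (Proposition B.2). Each $P_x$ holds at most $\log(1/\delta)$ nats of information relative to $\pi$. Hence only boundedly many scales matter, and the ranges between them can be compressed.
- Below the threshold, an Einstein metric of the completed flow is covered by boundedly many small balls (Proposition C.1).

The first fact cannot be replaced by a general compactness argument, since the spectral radius of compact monotone homogeneous maps need not be continuous (Lemmens & Nussbaum, 2013).

Several ingredients adapt known ideas. The selection of scales is an entropy increment, as in Tao (2006). The weights on exceptional vertices follow Hairer & Mattingly (2011), and the extraction of sparse cells is the clique case of a lemma of Rödl (1986). Appendix G is a multiplicative relative of the averaging argument of Ishikawa (1976). The exponentially growing layers of Appendix E are inspired by the regularity lower bounds of Gowers (1997) and Garbe & Hladký (2024). Those works bound the number of parts in a partition, whereas Theorem 3.2 bounds the queries needed to estimate a single number.

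### 3.1 Graphs built from embeddings

Take the graph of Qin & Huang for arbitrary embeddings, and reverse each chunk–chunk thresholding decision independently with a fixed probability $\sigma\in(0,1/2]$. Chernoff bounds and a union bound show that, with probability tending to one, the result is $(\sigma/2)$-dense and $(\xi,\sigma/2)$-hole-free for any fixed $\xi$. The expected number of induced paths on $l$ vertices is at most $n^l(1-\sigma)^{\binom{l-1}2}$, so $L=O(\sigma^{-1}\log n)$.

Theorem 3.1 therefore applies to the standard flow with $p=0$ on this graph, and Theorem 3.4 gives a polylogarithmic budget.

### 3.2 Illustrative example

Let $A_\circ$ describe two equal topics, with density $a$ inside a topic and $b<a$ between topics. Then $\kappa_*=(1-\alpha)\,2b/(a+b)$, and $D_\circ$ takes the values $0$ and $2$. Corollary 3.5 applies whenever $2b/(a+b)<\delta\le(a+b)/2$.

For all but $o(n)$ vertices $q$, the cutoff $D_n(q,x)\le1$ then retains the topic of $q$, up to $o(n)$ errors. Subject to the density and cut-norm hypotheses, the edges may be placed adversarially. Here $q$ has its own row of $A_n$, and its forced edges carry length but no mass.

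## 4 Discussion and Limitations

For the completed flow on a dense graph, stopping early is justified at polynomial cost. Sampling is justified below the threshold, but its worst-case cost is a tower. A practical guarantee for sampling must therefore use more than density.

All results assume $p=0$, as does Theorem 3.1 of Qin & Huang. Their experiments use $p=2$, for which our monotonicity arguments are unavailable. A median threshold controls the average degree only, so the minimum-degree condition is an additional assumption. Apart from Corollary 3.5, the results of Section 3 concern curvature rather than the retained set. We do not prove that the individual lengths converge, and we do not bound the time at which the retained set stops changing.

## Impact Statement

This work is theoretical. Its sample bounds describe what is possible in principle and are not recommended settings for a retrieval system.

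# Appendix

We use Kantorovich duality throughout: $W_d(\nu,\nu')$ is the maximum of $\nu f-\nu'f$ over $1$-Lipschitz functions $f$. In particular it is a seminorm of $\nu-\nu'$.

## A Proof of Lemma 2.1

(a) Apply the triangle inequality for $W_{d_w}$ along a shortest path. The metric $d_w$ then shows that $\lambda(A)\le\lambda$. Finally $T1\le3$, and $T1\le1$ if $H$ is complete.

(b) Let $v>0$ satisfy $Tv\le\mu'v$. Scale $v$ so that $w\le v$ with equality on some edge. On that edge $\mu w\le Tw\le Tv\le\mu'w$, so $\mu\le\mu'$.

For $\theta>0$, Brouwer's theorem gives a fixed point of $w\mapsto(Tw+\theta)/\|Tw+\theta\|_1$ in the simplex. It is positive and satisfies $Tw+\theta=\mu_\theta w$, so $\mu_\theta\ge\lambda$. A subsequential limit as $\theta\to0$ is an Einstein metric. If $(A,H)$ has symmetries, the argument can be run among invariant vectors.

(c) Take a nonconstant eigenfunction $f$ with eigenvalue $\nu$, and let $w(xy)=|f(x)-f(y)|$. Duality gives $Tw\ge(\alpha+(1-\alpha)\nu)w$, so (b) applies. Since $\operatorname{tr}P\ge0$, we have $\nu\ge-1/(n-1)$.

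(d) An Einstein metric lifts to the blow-up, which gives the first inequality. For the second, take a metric $d$ that is at least $1$ off the diagonal and satisfies $Td\le\mu d$. Lift it and add $\theta>0$ to every pair of distinct vertices. The transport cost is then at most $\alpha\theta$ for two copies of one vertex, and at most $\mu d+\theta$ otherwise. Let $\theta\to0$.

(e) Compare $w_0=1$ from below with a multiple of an Einstein metric, and from above with a multiple of any $v>0$ satisfying $Tv\le\mu v$. This gives the growth rate. A limit of the normalized flow is an eigenvector of $(1-h)I+hT$ whose eigenvalue is this rate. ∎

## B Lengths of bounded aspect ratio

Let $A$ be $\delta$-dense and put $B=5/(1-\alpha)$.

**Lemma B.1 (Few scales matter).** *Let $d$ be a pseudometric with $W_d(P_x,P_y)\le B\,d(x,y)$ for all $x,y$. Let $0<\eta\le1/2$ and $R=2B/\eta^2$. There are scales $1=\rho_0>\dots>\rho_k$, with $\rho_k$ as small as desired, and sets $X_1,\dots,X_k$ with $\max_zP_z(X_j)\le\eta$, such that*
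$$W_{\min(d/\rho_j,\,1)}(P_x,P_y)\le6\eta\qquad\text{if }x,y\notin X_j\text{ and }d(x,y)\le\rho_{j-1}/R^3. \tag{3}$$
*One can arrange either of the following:*

*(i) $k\le1+\log(1/\delta)/(\delta\eta^3)$;*

*(ii) every $X_j$ is empty and $k\le1+\log_2n/(\delta\eta)$.*

*Proof.* In each case we choose a bounded nondecreasing sequence $\Phi(i)\ge0$ and a number $\tau>0$. Put $i_0=0$, and let $i_j$ be the least $i$ with $\Phi(i)>\Phi(i_{j-1})+\tau$. When there is no such $i$, take $i_j$ arbitrarily large and stop. Then
$$k\le1+\sup\Phi/\tau,\qquad\Phi(i_j-1)-\Phi(i_{j-1})\le\tau .$$
Set $\rho_j=R^{-i_j}$. If $i_j=i_{j-1}+1$, the left side of (3) is at most $B/R^2\le\eta$, and we take $X_j=\emptyset$. So assume $i_j\ge i_{j-1}+2$.

*Case (i).* Define
$$I_x(\ell)=\max\{P_xf-\log\pi(\exp f):\ f\text{ is }\ell\text{-Lipschitz}\}.$$
This is nondecreasing in $\ell$. It lies in $[0,\log(1/\delta)]$ by Jensen's inequality and $P_x\le\pi/\delta$. Let $\Phi(i)$ be the average of $I_x(R^{i+2})$ over $x$, and let $\tau=\delta\eta^3$.

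Put $\ell=R^{i_{j-1}+2}$ and $\ell'=R^{i_j+1}/2$, so that $\ell'\ge\max\{2\ell/\eta,1/\rho_j\}$. Let
$$X_j=\{x:I_x(2\ell')-I_x(\ell)>\eta^2\}.$$
Markov's inequality gives $\pi(X_j)\le\delta\eta$, and hence $P_z(X_j)\le\eta$.

For $x\notin X_j$, let $f_x$ attain $I_x(\ell)$, and let $Q_x$ be the probability measure proportional to $\exp(f_x)\pi$. Suppose $g$ is $\ell'$-Lipschitz with oscillation at most one. For $|t|\le1$, testing $I_x(2\ell')$ with $f_x+tg$ gives
$$tP_xg\le\eta^2+\log Q_x(\exp tg)\le\eta^2+tQ_xg+t^2/8,$$
where the last step is Hoeffding's lemma. Taking $t=\pm2\eta$ yields
$$|P_xg-Q_xg|\le\eta. \tag{4}$$

Let $x,y$ be as in (3), so that $d(x,y)\le1/(R\ell)$. The function $g_0=\min\{1,\eta^{-1}\log_+(Q_x/Q_y)\}$ is $(2\ell/\eta)$-Lipschitz. Where $0<\log(Q_x/Q_y)<\eta$, we have $Q_x-Q_y\le\eta Q_x$. Therefore
$$\|Q_x-Q_y\|_{\rm TV}\le\eta+(Q_x-Q_y)g_0\le3\eta+(P_x-P_y)g_0\le3\eta+\frac{2B}{\eta R}=4\eta .$$
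With (4), this gives $|P_xg-P_yg|\le6\eta$ for every $g$ as above. Duality gives (3).

*Case (ii).* Let $v_u(a)=\pi\{z:d(u,z)\le a\}$. Let $\Phi(i)$ be the average of $-\log_2v_u(R^{-i-2})$ over $u$, and let $\tau=\delta\eta$. Put $a=R^{-i_{j-1}-2}$ and $a'=R^{-i_j-1}\le a/R$. The set $Y=\{u:v_u(a)<2v_u(a')\}$ has $\pi(V\setminus Y)\le\delta\eta$.

If $u,u'\in Y$ and $d(u,u')\le a/2$, then $d(u,u')\le2a'$. Otherwise their $a'$-balls would be disjoint and would both lie in the $a$-ball around either point. The center of the smaller ball would then lie outside $Y$.

An optimal coupling of $P_x$ and $P_y$ gives mass at most $2B/R=\eta^2$ to $\{d>a/2\}$, and mass at most $2\eta$ to the complement of $Y\times Y$. So the left side of (3) is at most $\eta^2+2\eta+2a'/\rho_j\le6\eta$. ∎

**Proposition B.2.** *Let $\gamma,\varepsilon\in(0,1]$, and suppose the induced paths of $H$ have at most $L$ edges. There are lengths $e$ with*
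$$1\le e\le\Omega,\qquad Te\le\big(\max\{\lambda(A,H),\alpha+\gamma\}+2\varepsilon\big)e,\qquad\Omega=\Big(\frac{2L}{\gamma\varepsilon}\Big)^{C(\alpha)k_0},$$
*where $k_0=L\delta^{-1}\gamma^{-2}\log n$. If $H$ is complete, one may instead take $L=1$ and $k_0=\delta^{-1}\gamma^{-6}\log(2/\delta)$.*

*Proof.* Let $\mu=\lambda(A,H)+\varepsilon\le4$. Choose $w>0$ with $Tw\le\mu w$, and scale $d=d_w$ to have diameter one. Then $(1-\alpha)W_d(P_x,P_y)\le(\mu+\alpha)d(x,y)$, so Lemma B.1 applies. Use version (i) for the bound on complete carriers and version (ii) for the general bound. Set
$$b=\frac2\gamma,\qquad\eta=\frac\gamma{36bL},\qquad q=\frac{\varepsilon^2}{4bLR^3},\qquad r_j=\frac{\rho_j}\varepsilon .$$
Take $\rho_k$ so small that $d\ge2br_k$ off the diagonal.

Let $g_j=b$ on $X_j$ and $g_j=1/2$ elsewhere. On the edges of $H$ define
$$e_j(xy)=\min\Big\{\frac{d(x,y)}{r_j},\ g_j(x)+g_j(y)\Big\},\qquad e=\frac d{r_0}+\sum_{j=1}^kq^je_j .$$
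Then $q^k\le e\le4b$, which gives the stated $\Omega$ after rescaling.

Extend $e_j$ to all other pairs by $e_j=\min\{d/r_j,2bL\}$. A $d$-shortest path with the fewest edges is induced, so it has at most $L$ edges. It follows that
$$d_e\le d/r_0+\sum_{j=1}^kq^je_j\qquad\text{on }V\times V .$$

Fix an edge $xy$. Let $j\ge1$ be least such that $d(x,y)/r_j\ge g_j(x)+g_j(y)$. Write $g=g_j(x)+g_j(y)\ge1$ and $\beta=\sum_{0\le i<j}q^i/r_i$. Then
$$e(xy)\ge\beta d(x,y)+q^jg,\qquad d_e\le\beta d+q^j(e_j+\varepsilon).$$
It therefore suffices to find a coupling of $m_x$ and $m_y$ with
$$\mathbb E[\beta d+q^je_j]\le(\mu+\varepsilon)\beta d(x,y)+(\alpha+\gamma)q^jg. \tag{5}$$

*Case 1: $d(x,y)>\rho_{j-1}/R^3$.* Here $\varepsilon\beta d(x,y)\ge q^{j-1}\varepsilon^2/R^3=4bLq^j$. Since $e_j\le2bL$, a $d$-optimal coupling satisfies (5).

*Case 2: $x$ or $y$ lies in $X_j$.* Then $H$ is complete, so $e_j(u,v)\le g_j(u)+g_j(v)$ for all $u,v$. Also $P_zg_j\le1/2+b\eta\le1$ and $g\ge b$. Every coupling thus has $\mathbb Ee_j\le\alpha g+2\le(\alpha+\gamma)g$, and a $d$-optimal one satisfies (5).

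*Case 3: neither holds.* Now $g=1$ and (3) applies. Restrict an optimal coupling for (3) to $\{d<\rho_j\}$ and multiply it by $1-\alpha$. This partial plan has $d$-cost at most $6\eta\rho_j$ and $e_j$-cost at most $6\eta$.

The masses that remain are $\alpha\mathbf 1_x+\nu$ and $\alpha\mathbf 1_y+\nu'$, where $\nu$ and $\nu'$ have mass at most $6\eta$. By the seminorm property they can be coupled at $d$-cost at most $\mu d(x,y)+6\eta\rho_j$. Since $d(x,y)\ge r_j$, the total $d$-cost is at most
$$\mu d(x,y)+12\eta\rho_j\le(\mu+\varepsilon)d(x,y).$$
Any coupling of the remaining masses gives at most $12\eta$ to pairs other than $(x,y)$. Hence
$$\mathbb Ee_j\le6\eta+(\alpha+6\eta)+24bL\eta\le\alpha+\gamma ,$$
which proves (5). ∎

## C Covering an Einstein metric

Let $A$ be $\delta$-dense, let $0<\gamma<\delta$, and suppose that
$$\kappa_*(A,H)\le(1-\alpha)\delta-\gamma. \tag{6}$$
Write $\lambda=\lambda(A,H)$. Let $w$ be an Einstein metric, scaled so that $D=d_w$ has diameter one. Since $w=Tw/\lambda$ is the restriction of a pseudometric, $D=w$ on edges. Put
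$$\lambda_0=\frac{\lambda-\alpha}{1-\alpha}\ge1-\delta+\gamma,\qquad d(x,y)=\frac{W_D(P_x,P_y)}{\lambda_0}\le\frac1\gamma .$$
On an edge, $\lambda D\le\alpha D+(1-\alpha)\lambda_0d$. Thus
$$D(x,y)\le d(x,y)\qquad\text{for joined }x,y. \tag{7}$$
On all pairs, $(1-\alpha)\lambda_0d\le(\lambda+\alpha)D$. It follows that $W_d(P_x,P_y)\le B\,d(x,y)$.

Let $N(s)$ be the largest size of a set whose pairwise $d$-distances exceed $s$. Such a set is an $s$-net, so $V$ splits into at most $N(s)$ cells of $d$-diameter at most $2s$.

**Proposition C.1.** *Assume (6).*

*(i) For $s>0$ and $\sigma\in(0,1]$ there are $K$ and $\xi>0$, depending only on $\delta,\gamma,\sigma,s$, such that $N(s)\le K$ whenever $H$ is $(\xi,\sigma)$-hole-free.*

*(ii) If $H$ is complete and $s<1/100$, then $N(s)\le\mathrm{tow}(C\,\mathrm{ht}(s))$, where $C=C(\alpha,\delta,\gamma)$.*

*Proof.* We start from $N(1/\gamma)=1$ and reduce the scale in two ways.

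**The slow step.** Let $s\le1/\gamma$ and $m\ge N(s)$. Set $\beta=\gamma\delta s/12$ and $\zeta=\sigma\beta^2$, and assume $\xi\le\beta^2\zeta^m$. Call a pair *far* if $d>s$.

Every nonempty $U\subseteq V$ contains a set $U'$ with $|U'|\ge\zeta^m|U|$ and fewer than $\zeta|U'|^2$ ordered far pairs. Indeed, if the current set has at least that many, pick a vertex far from a $\zeta$-fraction of it and pass to that fraction. Doing this $m$ times would produce $m+1$ pairwise far vertices.

Remove such sets until fewer than $\beta n$ vertices remain. This gives cells $U_1,\dots,U_K$ of size at least $\beta\zeta^mn$, so $K\le1/(\beta\zeta^m)$. Suppose $S,S'\subseteq U_i$ both have size at least $\beta|U_i|$. Then $S\times S'$ contains at least $\zeta|U_i|^2$ joined pairs. One of them is not far, so by (7) it has $D\le s$.

Classify the vertices $x$ by the numbers $P_x(U_i)$, rounded down to multiples of $\beta/K$. There are at most $(1+K/\beta)^K$ classes. Consider $J=\lceil4/\gamma\rceil$ vertices of one class. We have
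$$\sum_z\min\{P_x(z),P_y(z)\}\ge\delta n\langle P_x,P_y\rangle,\qquad\Big\|\sum_xP_x\Big\|_2^2\ge\frac{J^2}n,\qquad\|P_x\|_2^2\le\frac1{\delta n}.$$
Hence two of these vertices, $x$ and $y$, have common mass at least $\delta-1/J\ge\delta-\gamma/4$.

Cancel this common mass. Inside each $U_i$, transport as much as possible along pairs with $D\le s$. One of the two residual supports in $U_i$ then has size below $\beta|U_i|$, and so it carries mass at most $\beta\pi(U_i)/\delta$. Adding the differences of cell masses and the mass outside the cells, at most $\beta/\delta+\beta+\beta/\delta\le\gamma s/4$ remains. It can be moved at cost at most one per unit. Thus $\lambda_0d(x,y)\le(1-\delta+\gamma/2)s$, and so $d(x,y)\le(1-\gamma/2)s$. We conclude that
$$N\big((1-\gamma/2)s\big)\le J(1+K/\beta)^K. \tag{8}$$
Iterating (8) proves (i).

**The fast step.** Let $H$ be complete. By (7), $\gamma d(x,y)\le W_d(P_x,P_y)$ for all $x,y$. Apply Lemma B.1(i) to $d$, and suppose that
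$$\rho_j\le s\le\rho_{j-1}/(2R^3). \tag{9}$$
Let $\mathcal L$ be the set of $1$-Lipschitz functions for $d$ with values in $[0,1/\gamma]$. Let $\mathcal N$ be an $s$-net of size $N(s)$. Classify $f\in\mathcal L$ by its values on $\mathcal N$, rounded to multiples of $s$, and let $\mathcal F$ contain one function from each class. Each $f$ is within $3s$ of its representative $f'$.

Classify the vertices $x\notin X_j$ by a nearest point of $\mathcal N$ and by the numbers $P_xf'$ for $f'\in\mathcal F$, rounded to multiples of $\eta s$. Let $x,y$ lie in one class. Then $d(x,y)\le2s$, so (3) applies. The function $(f-f')/(6s)$ has oscillation at most one and is $(1/\rho_j)$-Lipschitz. Hence $|P_xf-P_yf|\le37\eta s$ for all $f\in\mathcal L$, and
$$d(x,y)\le s':=37\eta s/\gamma .$$
One vertex from each class gives an $s'$-net $\mathcal N'$ of $V\setminus X_j$.

To cover $X_j$ as well, choose new representatives $f''$ according to the values on $\mathcal N\cup\mathcal N'$, rounded to multiples of $\eta s$. Then $|f-f''|\le3s'$ off $X_j$ and $|f-f''|\le3s$ on $X_j$. So $P_x|f-f''|\le4s'$ for every $x$. Classify all vertices by the numbers $P_xf''$, rounded to multiples of $s'$. Each class has $d$-diameter at most $9s'/\gamma$. The number of classes therefore bounds $N(333\eta s/\gamma^2)$.

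**Counting the steps.** Fix a small target scale $s_*$, put $u=\log(1/s_*)$, and take $\eta=u^{-1/4}$ and $\rho_k<s_*$. Take a fast step whenever (9) holds for some $j$, and a slow step with $\sigma=1$ otherwise. In either step, the new bound is obtained from $\max\{N(s),C/s_*\}$ by an absolute number of exponentiations.

For small $s_*$, a fast step divides $s$ by at least $u^{1/8}$. There are thus $O(u/\log u)$ fast steps. Slow steps occur only in $[1,1/\gamma]$ and in the $k=O(u^{3/4})$ intervals $(\rho_{j-1}/(2R^3),\rho_{j-1}]$. Each interval is crossed in $O(\log u)$ steps. The total is $O(u/\log u)$, which proves (ii) for small $s_*$. Enlarging $C$ covers the remaining values. ∎

## D Proof of Theorem 3.1 and Corollary 3.5

Put $\gamma=(1-\alpha)\delta-\kappa_0$, so that $0<\gamma<\delta$ and $1-\kappa_0\ge\alpha+\gamma$. Let $\Omega\le\varepsilon^{-C}$ be the bound of Proposition B.2 for complete carriers.

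**Lemma D.1.** *Assume (6), and let $D$ be as in Appendix C. Let $0<s\le\varepsilon\gamma\delta/(156\Omega)$, and let $Y\subseteq V$ satisfy $\pi(V\setminus Y)\le\delta s$. Then $Y$ has $D$-diameter at least $\gamma\delta/6$. Suppose also that a $\delta$-dense $A'$ on $V$, with measures $m'_x$, satisfies*
$$W_D(m'_x,m'_y)\ge\lambda D(x,y)-24s\qquad(x,y\in Y). \tag{10}$$
*Then $\kappa_*(A,H)\ge\hat\kappa(A')-3\varepsilon$.*

*Proof.* Closed neighborhoods in $H$ have size at least $\delta n$, so any two vertices are connected by at most $3/\delta$ edges. Some edge $xy$ therefore has $D(x,y)\ge\delta/3$. By (7),
$$\gamma\delta/3\le W_D(P_x,P_y)\le\operatorname{diam}_DY+2s,$$
which gives the first claim.

Apply Proposition B.2 to $A'$ with the complete carrier, and let $\mu=1-\hat\kappa(A')+2\varepsilon$. The resulting metric $d_e$ takes values in $[1,\Omega]$ off the diagonal and satisfies $W_{d_e}(m'_x,m'_y)\le\mu d_e(x,y)$.

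Let $\theta$ be the maximum of $D/d_e$ over distinct pairs in $Y$, so $\theta\ge\gamma\delta/(6\Omega)$. At a maximizing pair, a $d_e$-optimal coupling gives mass at most $2s$ to the complement of $Y\times Y$. Hence
$$\lambda\theta d_e(x,y)-24s\le W_D(m'_x,m'_y)\le\mu\theta d_e(x,y)+2s .$$
Thus $\lambda-\mu\le26s/\theta\le\varepsilon$. ∎

We prove the theorem with $3\varepsilon$ in place of $\varepsilon$. Take $s=\varepsilon\gamma\delta/(156\Omega)$, so that $\mathrm{ht}(s)=O(\mathrm{ht}(\varepsilon))$.

**Part (a).** By Lemma 2.1(d), blow-ups preserve $\hat\kappa$. So we may assume that $A$ and $A'$ share a vertex set and that $\|A-A'\|_\square\le2/k$. By symmetry it suffices to show $\hat\kappa(A)\ge\hat\kappa(A')-3\varepsilon$. This is trivial unless (6) holds.

By Proposition C.1(ii) and (7), $V$ splits into $K\le\mathrm{tow}(C\,\mathrm{ht}(\varepsilon))$ cells $U$ of $D$-diameter at most $2s$. Let
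$$u(x)=\frac1n\sum_U\Big|\sum_{z\in U}(A-A')(x,z)\Big|,\qquad Y=\{x:u(x)\le\delta s\}.$$
The mean of $u$ is at most $4K/k$. Hence $\pi(V\setminus Y)\le\delta s$ once $k\ge4K/(\delta s)^2$.

For $x\in Y$ we have $\sum_U|P_x(U)-P'_x(U)|\le2u(x)/\delta\le2s$, and so $W_D(P_x,P'_x)\le3s$. Therefore
$$|W_D(m'_x,m'_y)-\lambda D(x,y)|\le6s\qquad(x,y\in Y), \tag{11}$$
and Lemma D.1 applies.

**Part (b).** By Hoeffding's inequality, for large $k$ the sample is $(\delta-\gamma/2)$-dense with probability at least $1-k\exp(-c\gamma^2k)$. Since $\kappa_0<(1-\alpha)(\delta-\gamma/2)$, part (a) applies at this density. Combine it with (2), which adds only a bounded number of levels to the tower.

**Part (c).** Lemma 2.1(a) gives $\hat\kappa(A,H)\le\hat\kappa(A)$. For the other direction we may again assume (6). By Proposition C.1(i), if $\xi$ is small, $V$ splits into at most $K$ cells of $d$-diameter at most $2s$. Require also that $\xi\le\sigma\delta s/(2K)$.

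Call a cell $U$ *large* if $\pi(U)\ge\delta s/(2K)$. Let $Y$ consist of the vertices that lie in a large cell $U$ and are joined to at least $\sigma|U|$ vertices of $U$. Since $H$ is hole-free, each large cell has fewer than $\xi n$ vertices outside $Y$. So $\pi(V\setminus Y)\le\delta s$.

Let $x,y\in Y$. Each is joined to at least $\xi n$ vertices of its own cell, and we can choose such vertices $x'$ and $y'$ that are joined to each other. By (7), $D(x,x')\le2s$ and $D(y,y')\le2s$. Hence
$$W_D(m_x,m_y)\ge W_D(m_{x'},m_{y'})-4\lambda s=\lambda D(x',y')-4\lambda s\ge\lambda D(x,y)-24s .$$
Lemma D.1 with $A'=A$ completes the proof. ∎

**Proof of Corollary 3.5.** Choose $\kappa_0$ strictly between $\kappa_*(A_\circ)$ and $(1-\alpha)\delta$. By part (a), $\lambda(A_n)\to\lambda(A_\circ)$, and (6) holds for large $n$. First scale $D_n$ to have diameter one.

Run the argument for (11), with $A'$ the blow-up of $A_\circ$ and with $s=s_n$ tending to zero slowly enough. This gives sets $Y_n$ with $\pi(Y_n)\to1$. For two copies $x,y\in Y_n$ of one vertex, $W_{D_n}(m'_x,m'_y)=\alpha D_n(x,y)$. So (11) gives $D_n(x,y)\le6s_n/\gamma$.

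Every subsequence therefore has a further subsequence along which $D_n$ converges, uniformly on $Y_n\times Y_n$, to the lift of a pseudometric on the vertices of $A_\circ$. This limit is nonzero by Lemma D.1, and it is an Einstein metric by (11). So it is a positive multiple of $D_\circ$. The means converge too, since $D_n\le1$. Rescaling to mean one gives the claim. ∎

## E Proof of Theorem 3.2

We construct weighted graphs $A_0$ and $A_1$ at tower-small cut distance whose limit curvatures differ by at least $J^{-3J}$. Here $J$ is large, and $c>0$ denotes constants depending only on $\alpha$. All carriers are complete until the last step.

**Step 1: codes.** Let $\mathcal C_1=\{\pm\frac1{100},\pm\frac2{100},\dots,\pm1\}$. Let $\mathcal C_{j+1}$ be a maximal set of odd functions $\mathcal C_j\to\{\pm1\}$ that is closed under negation and whose members pairwise differ in at least a quarter of their values. Maximality and Hoeffding's inequality give $|\mathcal C_{j+1}|\ge\exp(|\mathcal C_j|/16)$. Hence
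$$Z:=|\mathcal C_J|\ge\mathrm{tow}(J).$$

**Step 2: the graph $A_0$.** There are three blocks $V_i$, $i\in\mathbb Z_3$, each of measure $1/3$. The block $V_i$ consists of a *free part* $F_i$ of measure $0.3$ and of $J+2$ parts
$$U_+^i,\quad U_-^{i-1},\quad U_1^i,\ \dots,\ U_J^i,$$
each of measure $a=1/(30(J+2))$. The *layer* $U_j^i$ is divided evenly into *types* labelled by $\mathcal C_j$. Each of $F_i$, $U_+^i$ and $U_-^i$ is a single type. We identify a vertex of a layer with its label.

Define a symmetric matrix $S$ by
$$S(u,v)=\pm v\quad(u\in U^i_\pm,\ v\in U_1^i),\qquad S(u,v)=u(v)\quad(u\in U^i_{j+1},\ v\in U_j^i),$$
with all other entries zero. Its row sums vanish. Let $\tau=0.01$. Put $A_0=0.9+\tau S$ within blocks and $A_0=0.05+\tau S$ between blocks. Every row has mean $1/3$, so $P_u(v)=3A_0(u,v)\pi(v)$.

Write $\lambda=\lambda(A_0)$. The pseudometric that is $1$ between blocks and $0$ within them shows, by Lemma 2.1(b), that
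$$\lambda\ge\alpha+0.84(1-\alpha).$$
Take a $\mathbb Z_3$-invariant Einstein metric $d$ of diameter one. It satisfies $0.84\,d(u,v)\le\|P_u-P_v\|_{\rm TV}$. So $d$ depends only on types, and $d\le0.02$ within blocks. By invariance, $d\ge0.96$ between blocks.

For each ordered pair of types, fix an optimal potential $f$ for $W_d(m_u,m_v)$ with $|f|\le1/2$. There are $O(Z^2)$ such potentials.

**Step 3: the graph $A_1$.** Choose independent uniformly random odd functions $\zeta_1,\dots,\zeta_Z:\mathcal C_J\to\{\pm1\}$. With positive probability both of the following hold.

- Every rectangle sum of the matrix $(\zeta_\omega(v))$ is at most $Z^{5/3}$ in absolute value.
- We have $|Z^{-1}\sum_v\zeta_\omega(v)f(v)|\le Z^{-1/3}$ for every $\omega$, every fixed potential $f$, and each of the three layers $U_J^i$.

Indeed, by Hoeffding's inequality the failure probabilities are at most $2\cdot4^Z\exp(-Z^{4/3})$ and $O(Z^3)\exp(-Z^{1/3})$. Fix such functions.

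Assign the $2Z$ patterns $\pm\zeta_\omega$ evenly to the vertices of each $F_i$, and write $\chi_x$ for the pattern of $x$. Obtain $A_1$ from $A_0$ by adding $\tau\chi_x(v)$, symmetrically, to the entries with $x\in F_i$ and $v\in U_J^{i+2}$. Row sums are unchanged, all entries lie in $[0.04,0.91]$, and
$$\|A_1-A_0\|_\square\le Z^{-1/3}. \tag{12}$$
We keep the types of $A_0$. The mass that a row gives to a type changes only for rows in a free part and types in a last layer.

**Step 4: differences reach the free parts.** Call a pair *split* if its members lie in different blocks, and *good* if they lie in different free parts. Put $t=J+2$. We make the following claim, for $A_0$ and for $A_1$.

> *From any pair of distinct types, and under any choice of one-step couplings, the pair is good at time $t$ with probability at least $\varrho=(c/J)^{J+2}$.*

For a pair $u,v$ of distinct types in one block $V_i$, let its *rank* be the least $j$ such that $U_j^i$ contains $u$ or $v$, if there is such a $j$. We use the following observation. If the type masses of $m_u$ and $m_v$ on a layer differ by $\theta$ in $\ell^1$, then with probability at least $\theta/2$ the next pair has distinct types and a member in that layer.

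- *No rank.* One member lies in some $U^{i'}_\pm$. The other member's row of $S$ vanishes on $U_1^{i'}$. So the next pair is split or has rank one, with probability at least $c/J$.
- *Rank $j\ge2$, with $u\in U_j^i$.* On $U^i_{j-1}$, the row $S(v,\cdot)$ is zero, a different codeword, or, when $j=2$, the identity function on $\mathcal C_1$. In each case $|S(u,\cdot)-S(v,\cdot)|$ has mean at least $0.49$ there. So the next pair is split or has smaller rank, with probability at least $c/J$.
- *Rank one.* A vertex $u\in U_1^i$ has $P_u(V_{i+1})=0.05-3\tau au$, and every vertex of $V_i\setminus U_1^i$ gives $V_{i+1}$ mass $0.05$. So the next pair is split with probability at least $c/J$.
- *Split, with $u\in V_i$ and $v\in V_{i'}$.* We have $m_u(F_i)\ge0.81(1-\alpha)$ and $m_v(V_i)\le0.06(1-\alpha)$. With probability at least $c$, the next pair is split and has a free member. If $v$ is already free, then $m_v(V\setminus F_{i'})\le0.19(1-\alpha)$, and the next pair is good with probability at least $c$.

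The last case also shows that a good pair stays good with probability at least $c$. This proves the claim.

Apply the claim to $A_0$ with $d$-optimal couplings. It gives $\lambda^td\ge0.96\varrho$ between distinct types. Since $\lambda\le1$,
$$d\ge\varrho/2\quad\text{between distinct types}. \tag{13}$$

**Step 5: a gain on good pairs.** Let $m^1$ denote the measures of $A_1$, and put $g=3(1-\alpha)\tau a\varrho/4$. We claim that
$$W_d(m^1_x,m^1_y)\ge\lambda d(x,y)+g\,\mathbf 1_{\rm good}(x,y)-Z^{-1/3}. \tag{14}$$
Testing with the fixed potential $f$ and using Step 3 gives (14) without the middle term.

A good pair has the form $x\in F_i$, $y\in F_{i+1}$. For $A_0$, the measure $m_x-m_y$ vanishes on $V_{i+2}$. Redefine $f$ on that block, as $\varrho\chi_x/4$ on $U_J^{i+2}$ and zero elsewhere. The new function is $1$-Lipschitz, by (13) and because $d\ge0.96$ between blocks. The pattern of $x$ now contributes exactly $g$. The pattern of $y$ lives on $U_J^i$, where $f$ is unchanged. This proves (14).

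**Step 6: the gain changes the limit curvature.** Let $\mu>\lambda(A_1)$, and take a metric $e$ with $W_e(m^1_x,m^1_y)\le\mu e(x,y)$. Scale it so that $d\le e$, with equality at a pair $z$ of distinct types. Let $\mathcal K$ be the Markov kernel on pairs formed by $e$-optimal couplings. Then $\mathcal Ke\le\mu e$, while $\mathcal Kd$ is at least the right side of (14). Iterating and using Step 4,
$$\mu^{t+1}d(z)\ge\mathcal K^{t+1}d(z)\ge\lambda^{t+1}d(z)+g\varrho-(t+1)Z^{-1/3}.$$
For large $J$, we have $(t+1)Z^{-1/3}\le g\varrho/2$. Since $d(z)\le1$ and $\lambda(A_1)\le1$, letting $\mu\downarrow\lambda(A_1)$ gives
$$\lambda(A_1)-\lambda(A_0)\ge\frac{g\varrho}{2(t+1)}\ge J^{-3J}. \tag{15}$$
Both limit curvatures are at most $0.16(1-\alpha)<\kappa_0$.

**Step 7: indistinguishability.** Let $G_i$ be $\mathbb G(n,A_i)$ together with a vertex adjacent to all others. As $n\to\infty$, with probability tending to one, $G_i$ is $0.3$-dense and $(\xi,0.03)$-hole-free for any fixed $\xi$. By (2) and Theorem 3.1(a),(c), its capped limit curvature tends in probability to $1-\lambda(A_i)$, for both flows.

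Given $\varepsilon$, take the largest $J$ with $J^{-3J}>3\varepsilon$. Then $J\ge c\,\mathrm{ht}(\varepsilon)$. By (15), a successful estimator distinguishes $G_0$ from $G_1$ with advantage $1/3-o(1)$.

An algorithm making $k$ queries touches at most $2k$ vertices, and the edges at the added vertex reveal nothing. By exchangeability, the algorithm can be simulated from $\mathbb G(2k,A_i)$. Replace $A_0$ by $A_1$ in one pair of sampled vertices at a time. By (12), the probability of any given labelled graph changes in total by at most $4k^2Z^{-1/3}$. The total variation distance is thus at most $2^{2k^2}4k^2Z^{-1/3}$. For large $J$ this is below $1/4$ whenever $k\le\mathrm{tow}(J-3)$. ∎

## F Proof of Proposition 3.3

Choose $\delta'\in(\delta,1)$ with $(1-\alpha)\delta'<\kappa_0$. In the Erdős–Rényi graph of density $\delta'$, degrees and codegrees concentrate. So $T1=1-(1-\alpha)\delta'+o(1)$ on every pair, and $\kappa_*\to(1-\alpha)\delta'$ in probability.

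Next take $n$ independent uniform embeddings on the unit sphere of $\mathbb R^r$. Join two of them when their cosine exceeds the value that cuts off a cap of measure $\delta'$. Let $Q_x$ be the uniform measure on the cap at $x$. Its mean is $\ell x$, where $0<\ell\le(\delta'r)^{-1/2}$ by Cauchy–Schwarz.

Reflection in the hyperplane $(x-y)^\perp$ maps $(Q_x-Q_y)_+$ to $(Q_y-Q_x)_+$, and it moves every point in the direction of $y-x$. Its cost therefore equals the distance between the means. Thus
$$W_{|\cdot|}(Q_x,Q_y)\le\ell|x-y|.$$
Also $\|Q_x-Q_y\|_{\rm TV}\le C_r|x-y|$ for some constant $C_r$.

For fixed $r$, caps form a VC class. The uniform law of large numbers shows that the same two bounds hold for $P_x$ and $P_y$, up to $o(1)$ uniformly in $x,y$. Put $e(xy)=|x-y|+\ell/C_r$. Cancelling common mass first, we obtain for large $n$
$$W_e(P_x,P_y)\le2\ell|x-y|+o(1)\le2\ell\,e(xy).$$
Hence $\kappa_*\ge1-\alpha-2\ell$. For large $r$, the capped limit curvatures of the two families differ by a fixed positive amount. Both families are $\delta$-dense with probability tending to one.

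For a fixed number of embeddings, the inner products multiplied by $\sqrt r$ converge to independent standard Gaussians as $r\to\infty$. So bounded samples from the two families have asymptotically the same law. The simulation in Step 7 of Appendix E finishes the proof. ∎

## G Proof of Theorem 3.4

**Lemma G.1.** *Let $0<h<1$ and $0<\varepsilon\le1$. Suppose $1\le e\le\Omega$ and $Te\le\mu e$, with $\mu\le8$. Then $\min\kappa^{(t)}$ is nondecreasing in $t$, and it is at least $1-\mu-\varepsilon$ for $t\ge C(h)(1+\log\Omega)^2/\varepsilon^3$.*

*Proof.* Put $B_j(t)=\max_{xy}w_{t+j}(xy)/w_t(xy)$ and $b_j(t)=\log B_j(t)$. By monotonicity and homogeneity, $b_j(t)$ is nonincreasing in $t$. Since $B_1(t)=1-h\min\kappa^{(t)}$, the first assertion follows. We also have $(1-h)w_t\le w_{t+1}\le3w_t$, and comparison with $e$ gives
$$b_j(t)\le b_j(0)\le\log\Omega+j\log(1-h+h\mu). \tag{16}$$

We show that $j\mapsto b_j(t)$ is nearly convex at some time. Put $\theta=(1-h)/3$ and $\Delta_j(t)=b_j(t)-b_j(t+1)$. Work on an edge attaining $B_j(t+1)$, and let $\rho=w_{t+j}/w_t$ on this edge. Since $Tw_{t+j}\le B_j(t)Tw_t$, equation (1) gives
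$$B_j(t+1)\,w_{t+1}=w_{t+1+j}\le B_j(t)\,w_{t+1}-(1-h)\big(B_j(t)-\rho\big)w_t .$$
Hence $\rho\ge B_j(t)(1-\Delta_j(t)/\theta)$. On the same edge,
$$B_j(t+1)\,\rho=\frac{w_{t+1+j}}{w_t}\cdot\frac{w_{t+j}}{w_{t+1}}\le B_{j+1}(t)\,B_{j-1}(t).$$
Whenever $\Delta_j(t)\le\theta/2$, these two inequalities give
$$b_{j+1}(t)-2b_j(t)+b_{j-1}(t)\ge-3\Delta_j(t)/\theta. \tag{17}$$

Let $\varepsilon'=h\varepsilon/50$ and $J=\lceil(1+\log\Omega)/\varepsilon'\rceil$. Since $\sum_t\Delta_j(t)\le j\log(1/\theta)$, there is a time $t\le C(h)J^2/\varepsilon'$ with $\sum_{j<J}\Delta_j(t)\le\theta\varepsilon'/3$. At this time, (17) and $b_0=0$ give $b_J(t)\ge J(b_1(t)-\varepsilon')$. By (16),
$$b_1(t)\le\log(1-h+h\mu)+2\varepsilon',$$
and so $\min\kappa^{(t)}\ge1-\mu-\varepsilon$. ∎

By the definition of $\lambda$, we have $\min\kappa^{(t)}\le\kappa_*$ for all $t$. Applying Lemma G.1 with $\mu$ arbitrarily close to $\lambda$ shows that $\min\kappa^{(t)}$ increases to $\kappa_*$.

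If $n\ge1+1/\varepsilon$, Lemma 2.1(c) gives $\max\{\lambda,\alpha+\varepsilon\}\le\lambda+2\varepsilon$. Proposition B.2 with $\gamma=\varepsilon$ then supplies lengths with $Te\le(\lambda+4\varepsilon)e$. For these lengths, $\log\Omega$ is polynomial in $1/(\delta\varepsilon)$ if $H$ is complete, and polynomial in $L\log n/(\delta\varepsilon)$ in general. Lemma G.1 gives $\min\kappa^{(t)}\ge\kappa_*-5\varepsilon$ after the stated number of iterations. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎
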